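# The Resolution of Ranks in Gaussian Copula Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian data reveal idiosyncratic noise in a factor model however small that noise is. We ask how small a uniqueness can be detected when the margins are unknown and inference rests on ranks. For $n$ observations on continuous variables there are two answers. If two variables have proportional loadings, as in a one-factor model, the threshold is $n^{-4}$. Otherwise it is $n^{-5/2}$, for any fixed number of variables and any smaller number of factors. Both rates are sharp, without logarithmic factors. The lower bound $n^{-5/2}$ follows from a modulus of continuity for the law of the ranks which remains valid at singular correlation matrices and for mixed data. The upper bound is attained by a rank estimator which does not know the loadings. It detects noise even when a noise-free model reproduces the observed ranks exactly. We deduce the minimax rate for small uniquenesses and the exact scale of a posterior distribution under heavy-tailed loading priors.

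## 1 Introduction

The Gaussian copula factor model of Murray, Dunson, Carin and Lucas (2013) describes $n$ independent observations on $p$ variables by

$$z_i=\tilde\Lambda\eta_i+U^{1/2}\epsilon_i,\qquad y_{ij}=F_j^{-1}(\Phi(z_{ij})).\tag{1.1}$$

Here $\eta_i\sim N(0,I_k)$ and $\epsilon_i\sim N(0,I_p)$ are independent, $k<p$, and $C=\tilde\Lambda\tilde\Lambda^\top+U$ is a correlation matrix. The entries $u_j$ of the diagonal matrix $U$ are the *uniquenesses*. The margins $F_j$ are eliminated by the extended rank likelihood of Hoff (2007), which retains only the order of the observations on each variable.

Murray et al. judge priors on the loadings largely by what they imply for the uniquenesses. Their generalized double Pareto prior $GDP(\alpha,\beta)$ gives $\Pr(u_j\le t)\asymp t^{\alpha/2}$ as $t\to0$, whereas a normal prior makes this probability exponentially small. Nearly noise-free models therefore receive appreciable mass. How far into this tail can the data reach?

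If the $z_i$ were observed, $k+1$ of them would distinguish $U=0$ from any positive definite $U$. Ranks take finitely many values, so they have a finite resolution. Three orders of magnitude suggest themselves:

- At $u\approx n^{-1}$ the noise is as large as the error in the normal scores.
- At $u\approx n^{-2}$ it is as large as the spacing between order statistics.
- At $u\approx n^{-4}$ it first changes a rank.

We show that the last is correct when two rows of $\tilde\Lambda$ are proportional. In every other case with continuous margins the answer is $n^{-5/2}$. Thus, with two or more factors, noise can reverse almost $n^{3/4}$ pairs in each column and leave no statistical trace. Yet it can be measured while it is still far smaller than a typical spacing.

Section 2 gives the lower bound and relates it to earlier work. Section 3 constructs the estimator. Section 4 derives the detection thresholds and their consequence for the posterior, and Section 5 lists open questions. Proofs are in the appendices.

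## 2 A modulus of continuity for the ranks

Let $D(Y)$ be the set of arrays $Z$ such that $y_{ij}<y_{i'j}$ implies $z_{ij}<z_{i'j}$. The extended rank likelihood is the Gaussian measure of this set. We write $P_C^n$ for the law of $D(Y)$ when $z_i\sim N(0,C)$. With continuous margins this is the law of the ranks, and it does not depend on the margins.

Correlation matrices may be singular. Matrix norms are operator norms, and $d_{TV}$ is total variation distance. The letters $K$ and $c$ denote positive constants which may change between occurrences.

**Theorem 1.** *Suppose each margin has at most $J$ atoms. Let $C$ and $C'$ be $p\times p$ correlation matrices whose off-diagonal entries lie in $[-1+\delta,1-\delta]$. Then for every $n$,*

$$d_{TV}(P_C^n,P_{C'}^n)\le K\left(n^{5/2}\|C-C'\|\right)^{1/4},$$

*where $K$ depends only on $p$, $\delta$ and $J$.*

The proof is in Appendix A. No such bound holds for the latent data, whose laws under $C$ and $C'$ may be mutually singular.

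The idea is to absorb added noise into the factor scores. Only nearly tied pairs can change order, and these pairs form small clusters. Within a cluster, a rigid translation of some factor scores has exactly the same effect on the near ties as the noise. Heuristically, noise of variance $t$ then changes the likelihood by $n$ weakly dependent centered terms of size $n^2t$, for a total of $n^{5/2}t$.

Using the observed values themselves cannot help when the margins are unrestricted.

**Proposition 1.** *For any $C,C'$ and any measurable test $\phi:\mathbb R^{n\times p}\to[0,1]$,*

$$\inf_F\left\{E_{C',F}\,\phi(Y)-E_{C,F}\,\phi(Y)\right\}\le d_{TV}(P^n_C,P^n_{C'}),$$

*where the infimum is over continuous margins and the right side refers to continuous margins.*

### 2.1 Relationship to existing results

The efficiency theory of Klaassen and Wellner (1997), Hoff, Niu and Wellner (2014) and Segers, van den Akker and Werker (2014) concerns a fixed nonsingular $C$, where the resolution is $n^{-1/2}$. The closest result we know at the boundary is Proposition 15 of Singh and Póczos (2017). For fixed $n$ they note that the ranks of two variables eventually coincide as their correlation tends to one, which prevents uniformly accurate estimation of mutual information. Our $n^{-4}$ threshold is an elementary quantitative form of that observation. To our knowledge the rate $n^{-5/2}$ is new.

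Recovering additive structure from orderings is the subject of conjoint measurement (Luce and Tukey, 1964) and nonmetric factor analysis (Kruskal and Shepard, 1974). Lienkaemper (2023) gives combinatorial obstructions to representing given orderings by a low-rank matrix. Proposition 2 below shows that such obstructions cannot reach the statistical threshold.

Several of our tools are borrowed.

- Auxiliary bonds come from Edwards and Sokal (1988). Richthammer (2007) uses such bonds to move clusters of particles rigidly.
- Our estimator resembles ACE (Breiman and Friedman, 1985) and smallest additive principal components (Donnell, Buja and Stuetzle, 1994).
- Its coarse-to-fine schedule follows cascadic multigrid (Bornemann and Deuflhard, 1996). Its product of independent fits follows Newey and Robins (2018).
- Proposition 1 adapts the Ramsey argument of Moran, Snir and Manber (1985).

## 3 Estimation of Small Uniquenesses

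The margins are continuous in this section. We begin with a single approximate linear relation. For $q\ge3$, let $\mathcal C(q,\delta)$ be the set of $q\times q$ correlation matrices whose proper principal submatrices have all eigenvalues at least $\delta$. Let $t$ be the smallest eigenvalue of $C\in\mathcal C(q,\delta)$ and $a$ a corresponding unit eigenvector. Then $t$ is the variance of $e=a^\top z$.

### 3.1 Randomized Backfitting

We reconstruct the function $z\mapsto e$ with an error of order $1/n$. This error may be much larger than $e$, but it will be nearly unbiased. The product of two independent reconstructions is then nearly unbiased for $e^2$.

Put $m=\lfloor cn\rfloor$ for a small constant $c$. Every step below uses fresh observations. We describe the steps on the latent scale, but they require only comparisons within columns and external randomization.

**Pilot:** From $m$ observations compute Kendall's $\hat\tau_{jl}$. Let $\hat a$ be a unit eigenvector for the smallest eigenvalue of $(\sin(\pi\hat\tau_{jl}/2))_{jl}$. Let $I_j$ be the interval between the sample quantiles of column $j$ at levels $\Phi(-1)$ and $\Phi(1)$. Let $Q$ be the law of $z$ given $z\in\prod_j I_j$, which we sample by rejection. Write $x_j\in[0,1]$ for the value at $z_j$ of its distribution function under $Q$.

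**Initial fit:** Fix a smooth $\psi$ on $[0,1]$ which equals $\Phi^{-1}$ on $[\Phi(-2),\Phi(2)]$. Set $\beta_j^0=\hat a_j\,\psi\circ\hat F_j$, where $\hat F_j$ is the empirical distribution function of column $j$ in $m$ unconditioned observations.

**Smoother:** The inputs are a function $\rho(z)$, a column $j$ and a rate $N\ge1$. For each integer $l\ge-1$ draw a Poisson($N$) number of points from $Q$. Place each at $l+x_j$ if $l$ is even and at $l+1-x_j$ if $l$ is odd. This gives a Poisson process on $[-1,\infty)$. Let $\xi(y)$ be the value of $\rho$ at the first point to the right of $y$. Return the function $x\mapsto\{\xi(x)+\xi(-x)\}/2$ on $[0,1]$. Sampling can stop at the first nonempty batch with $l\ge1$.

**Backfitting:** Let $\theta>1$ be the constant, depending on $q$ and $\delta$, chosen in Appendix B. Put

$$R=\lfloor\log_\theta m\rfloor,\qquad N_r=m\theta^{r-R},\qquad L_r=(R-r)^2,\qquad \rho_r=\sum_j\beta_j^r.$$

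For $r=0,\dots,R-1$ and each $j$, average $L_r$ independent smooths of $\rho_r$ in column $j$ at rate $N_r$. Subtract $1/q$ times this average from $\beta_j^r$ to obtain $\beta_j^{r+1}$.

**Cross product:** Run the initial fit and backfitting twice with the same pilot, obtaining two copies $\rho^{(1)},\rho^{(2)}$ of $\rho_R$. Let $\hat t$ be the average of $\rho^{(1)}\rho^{(2)}$ over $m$ draws from $Q$. If the $n$ observations run out, set $\hat t=0$.

### 3.2 Accuracy

**Theorem 2.** *Uniformly over $C\in\mathcal C(q,\delta)$ with $t\le n^{-2}$, we have $\hat t-t=O_P(n^{-5/2})$.*

The proof is in Appendix B. Applying the estimator to every set of $k+1$ variables separates the individual uniquenesses.

**Corollary 1.** *Let $k\ge2$ and $p\ge2k+1$. Consider the models (1.1) with continuous margins in which $\max_j u_j\le n^{-2}$ and every $k\times k$ submatrix of $\tilde\Lambda$ has singular values at least $\delta$, for a sufficiently small fixed $\delta>0$. There are rank estimators with $\max_j|\hat u_j-u_j|=O_P(n^{-5/2})$ uniformly over this class. No estimator based on $Y$ has error $o_P(n^{-5/2})$ uniformly over the class.*

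## 4 Detection Thresholds and Posterior Inference

Fix a singular correlation matrix $C_0$ and put $C_t=(1-t)C_0+tI$ for $0\le t\le1$. This is a factor model in which every uniqueness equals $t$.

**Theorem 3.** *Fix margins with finitely many atoms, and suppose the submatrix of $C_0$ indexed by the continuous variables is singular. Define*

- *(a) $r_n=n^{-4}$ if two continuous variables have correlation $\pm1$ under $C_0$;*
- *(b) $r_n=n^{-5/2}$ if no two variables have correlation $\pm1$ under $C_0$.*

*In either case $d_{TV}(P^n_{C_{t_n}},P^n_{C_0})$ tends to $0$ if $t_n/r_n\to0$, and to $1$ if $t_n/r_n\to\infty$.*

When all margins are continuous, the two cases cover every singular $C_0$. In case (a) the noise is detected through an ordering which is impossible under $C_0$. Near the threshold in case (b), no such ordering occurs.

**Proposition 2.** *In case (b), suppose $t_n=o((n\log n)^{-2})$ and the data come from $C_{t_n}$. With probability tending to one, the extended rank likelihood of $C_0$ is positive.*

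Finally, write $t=1/(1+\lambda^2)$, where $|\lambda|$ is the common length of the rows of unscaled loadings. A $GDP(\alpha,\beta)$ prior on $\lambda$ satisfies the following condition with $\gamma=\alpha/2$.

**Corollary 2.** *In case (b) with continuous margins, let the prior on $t$ satisfy $\Pi[0,t]\asymp t^\gamma$ as $t\to0$, where $\gamma>0$. If the data come from $C_0$, then for every $M_n\to\infty$,*

$$\Pi\left(M_n^{-1}\le n^{5/2}t\le M_n\ \middle|\ Z\in D(Y)\right)\to1\quad\text{in probability.}$$

In this one-parameter model, noise-free data therefore give unscaled loadings of posterior order exactly $n^{5/4}$.

## 5 Discussion

We have determined the smallest uniqueness visible through unknown continuous margins. The estimator is designed to establish the rate. We have not optimized its constants or studied it numerically, and we do not know the limiting power when $t\asymp n^{-5/2}$.

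Two further cases remain open. When a second factor weakens with $n$, the threshold must pass from $n^{-5/2}$ to $n^{-4}$, and our constants are not uniform over that transition. When every linear relation involves a discrete variable, Theorem 1 still gives a lower bound, but we do not expect it to be sharp.

## Appendix A: Proof of Theorem 1

Put $t=\|C-C'\|$ and write $C'-C=\Psi-\Psi'$, with $\Psi,\Psi'$ positive semidefinite of norm at most $t$. Define $P^n_\Sigma$ for any covariance $\Sigma$ by applying the maps $F_j^{-1}\circ\Phi$ to $N(0,\Sigma)$ rows. Since $C+\Psi=C'+\Psi'$, it suffices to compare $P_C^n$ with $P^n_{C+\Psi}$.

Put $\varepsilon=(n^{5/2}t)^{1/4}$ and $\tau=\varepsilon/n$. We may assume that $\varepsilon$ is positive and smaller than a suitable constant. Write $C=\Lambda\Lambda^\top$ with unit rows $\lambda_j\in\mathbb R^p$. Take independent $\eta_i\sim N(0,I_p)$ and $\mu_i\sim N(0,\Psi)$.

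**Bonds.** A *slot* $b=(v,w,j)$, with $v<w$, is a possible edge of color $j$ between observations $v$ and $w$. Put $x_b=\lambda_j^\top(\eta_v-\eta_w)/\tau$.

Fix smooth functions $\chi_0,\chi_1\ge0$ with $\chi_0^8+\chi_1^8=1$, such that $\chi_1=1$ on $[-1,1]$ and $\chi_1=0$ outside $(-2,2)$. Given $\eta$, open the slots independently with probabilities $\chi_1(x_b)^8$. The resulting colored multigraph $\omega$ and the scores have joint density

$$\pi(\eta,\omega)=\varphi(\eta)\prod_b\chi_{\omega_b}(x_b)^8,$$

where $\varphi$ is the standard normal density.

The graph $\Gamma=\{b:|x_b|<2\}$ contains $\omega$. Let $\Gamma_v$ be the vertex set of the component of $v$ in $\Gamma$. Integrating out leaves shows that a given colored tree with $s-1$ edges lies in $\Gamma$ with probability at most $(2\tau)^{s-1}$. By Cayley's formula, for $s\ge2$,

$$\Pr(|\Gamma_v|\ge s)\le\binom{n-1}{s-1}s^{s-2}(2p\tau)^{s-1}\le(K\varepsilon)^{s-1}.\tag{A.1}$$

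In particular each moment of $|\Gamma_v|$ is bounded.

Call $\omega$ *good* if each of its cycles, including those of length two, has a single color. A cycle of length $s$ with more than one color has a vertex $v$ at which two colors $j\ne l$ meet. The pair $(\lambda_j^\top\eta_v,\lambda_l^\top\eta_v)$ has density at most $K$, because $|c_{jl}|\le1-\delta$. Integrating out $\eta_v$ and then the remaining path shows that the cycle lies in $\Gamma$ with probability at most $(K\tau)^s$. Hence

$$\Pr(\omega\text{ is not good})\le\sum_{s\ge2}(npK\tau)^s\le K\varepsilon^2.\tag{A.2}$$

**Absorbing the noise.** For good $\omega$, let $B_{ij}$ be the set of vertices other than $i$ reached from $i$ by a simple path whose first edge has color $j$. Define a linear map $T=T_\omega$ by

$$(T\mu)_v=-\sum_{i,j}\mu_{ij}\,\mathbf 1(v\in B_{ij})\,\lambda_j.$$

Put $T=0$ if $\omega$ is not good. We claim that, for good $\omega$ and every open slot $(v,w,l)$,

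$$\lambda_l^\top\{(T\mu)_v-(T\mu)_w\}=\mu_{vl}-\mu_{wl}.\tag{A.3}$$

By linearity, take $\mu_{ij}=1$ and all other entries zero. There are three cases.

1. The edge does not meet $i$. Since $B_{ij}$ is a union of components of $\omega$ with $i$ deleted, both sides vanish.
2. The edge joins $i$ to $w$ and $l\ne j$. Then $w\notin B_{ij}$, since otherwise there would be a cycle with two colors. Both sides again vanish.
3. The edge joins $i$ to $w$ and $l=j$. Then $w\in B_{ij}$. Orienting the edge so that $v=i$, both sides equal one.

Compare the arrays $z_i=\Lambda\eta_i+\mu_i$ and $z_i^*=\Lambda(\eta_i+(T\mu)_i)$. Let $\mathcal E$ be the event that $|\mu_v|$ and $|(T\mu)_v|$ are less than $\tau/2$ for all $v$.

If $\omega$ is good and $\mathcal E$ holds, the two arrays have the same ranks. Open slots are covered by (A.3). A closed slot has $|x_b|>1$, so neither perturbation changes its sign.

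Given $(\eta,\omega)$, the vector $(T\mu)_v$ is centered Gaussian with mean square at most $Kt|\Gamma_v|$. Fourth moments therefore give

$$\Pr(\mathcal E^c)\le Knt^2/\tau^4=K\varepsilon^4.$$

The set $D(Y)$ is determined by the latent ranks and by the positions of the latent values relative to at most $2J$ cutpoints per column. The probability that some $\lambda_j^\top\eta_i$ is within $\tau$ of a cutpoint is at most $K\varepsilon$. So the two arrays give the same $D(Y)$ except with probability $K\varepsilon$. It remains to compare the laws of $\eta+T\mu$ and $\eta$.

**The cost of moving the scores.** Given $\omega$, we can write $T\mu=\sqrt t\sum_\alpha g_\alpha Y_\alpha$. Here $\alpha=(i,j)$ takes $np$ values, and the $g_\alpha$ are independent standard normal variables, independent of $\eta$. The array $Y_\alpha$ depends only on $\omega$, has rows of norm at most $K$, and is supported on the component of $i$ in $\omega$.

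Let $\partial_\alpha$ be the derivative in $\eta$ along $Y_\alpha$, and put $\Xi=\sum_\alpha\partial_\alpha^2\pi/\pi$. For fixed $\omega$, adding $T\mu$ applies to $\pi(\cdot,\omega)$ the heat semigroup with generator $\frac12\sum_\alpha\partial_\alpha^2$ for time $t$. This semigroup contracts $L^1$. Integrating in time and summing over $\omega$ gives

$$d_{TV}(\eta+T\mu,\eta)\le\frac t4\,E|\Xi|.\tag{A.4}$$

Write $\ell=\log\pi$, with subscripts for derivatives. Then $\partial_\beta^2\pi/\pi=\ell_{\beta\beta}+\ell_\beta^2$. Integration by parts for each fixed $\omega$ yields

$$\begin{aligned}E\,\Xi^2&=\sum_{\alpha,\beta}E\,\partial_\alpha^2(\ell_{\beta\beta}+\ell_\beta^2)\\&=\sum_{\alpha,\beta}E\left(\ell_{\alpha\alpha\beta\beta}+2\ell_{\alpha\beta}^2+2\ell_\beta\ell_{\alpha\alpha\beta}\right)=\sum_{\alpha,\beta}E\left(2\ell_{\alpha\beta}^2-\ell_{\alpha\alpha\beta\beta}\right).\end{aligned}$$

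There are no boundary terms, because $\pi(\cdot,\omega)$ is the eighth power of a Schwartz function and no term involves more than four derivatives.

Slots outside $\Gamma$ contribute nothing to these derivatives. A term of the last sum therefore vanishes unless the observations indexing $\alpha$ and $\beta$ lie in one component $H$ of $\Gamma$. In that case, with $h_b=8\log\chi_{\omega_b}$ and sums over the edges of $H$,

$$|\ell_{\alpha\beta}|\le K|H|+K\tau^{-2}\sum_b|h_b''(x_b)|,\qquad|\ell_{\alpha\alpha\beta\beta}|\le K\tau^{-4}\sum_b|h_b''''(x_b)|.$$

Both $(h_b'')^2$ and $|h_b''''|$ are at most $K\chi_{\omega_b}^{-4}$, so their expectations given $\eta$ are bounded. The component has at most $p|H|^2$ edges and $p^2|H|^2$ pairs $(\alpha,\beta)$. By (A.1),

$$E\,\Xi^2\le K\tau^{-4}E\sum_H|H|^6=K\tau^{-4}\,n\,E|\Gamma_1|^5\le Kn\tau^{-4}.$$

Thus (A.4) is at most $Kt\sqrt n/\tau^2=K\varepsilon^2$, and the total error is at most $K\varepsilon$. ∎

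## Appendix B: Proof of Theorem 2

By interlacing, the second smallest eigenvalue of $C$ is at least $\delta$. Hence $|\hat a-a|=O_P(m^{-1/2})$ uniformly, for a suitable sign of $a$. The endpoints of each $I_j$ tend to $\pm1$ in probability. We condition on a pilot with $|\hat a-a|\le Km^{-1/2}$ and with endpoints close to $\pm1$. Note that $t\le m^{-2}$.

Regard $\beta^r$ as an element of $L^2[0,1]^q$, using the coordinates $x_j$. Write $\|\cdot\|$ for the norm of this space and $\partial$ for the derivative. Define

$$(Sf)(z)=\sum_jf_j(x_j),\qquad (S^*\rho)_j(x)=E_Q(\rho\mid x_j=x),\qquad G=S^*S=I+A.$$

Then $0\preceq G\preceq qI$. The off-diagonal blocks of $A$ have as kernels the densities of the pairs $(x_j,x_l)$, and its diagonal blocks vanish.

Let $\nu_0=(a_jz_j)_j$, so that $S\nu_0=e$. Let $\mathcal N$ be spanned by $\nu_0$ and the constant vectors with sum zero.

The mean of the smoother is $W_N(S^*\rho)_j$, where $W_N$ convolves the even, 2-periodic extension of a function with $(N/2)\exp(-N|s|)$. This operator multiplies $\cos(\pi lx)$ by $N^2/(N^2+\pi^2l^2)$. It is therefore a contraction, and

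$$\|(I-W_N)f\|\le\frac{\|\partial f\|}N,\qquad\|\partial W_Nf\|\le N\|f\|,\qquad\|\partial(I-W_N/q)f\|\le\|\partial f\|.\tag{B.1}$$

The algorithm can be written as

$$\beta^{r+1}=M_r\beta^r+\zeta^r,\qquad M_r=I-W_{N_r}G/q,\tag{B.2}$$

where the $\zeta^r$ are martingale differences.

**Lemma 1.** *There are $K<\infty$ and $\kappa\in(0,1)$, depending only on $q$ and $\delta$, such that the following hold when $t$ is small and the endpoints are close to $\pm1$.*

*(a) The density of $z_j$ under $Q$ lies between $1/K$ and $K$ on $I_j$. Moreover*

$$|E_Q(e\mid z_j)|\le Kt,\qquad|E_Q(e^2\mid z_j)-t|\le Kt^{3/2},\qquad E_Qe^4\le Kt^2.$$

*(b) For $N\ge1$, $\|(I-W_N)Af\|\le KN^{-1/2}\|f\|$ and $\|\partial W_NAf\|\le KN^{1/2}\|f\|$.*

*(c) If $g\perp\mathcal N$, then $\|(I-G/q)g\|\le\kappa\|g\|$.*

*Proof.* (a) Before conditioning on the box, $z=z^\circ+ea$, where $z^\circ\sim N(0,C-taa^\top)$ is independent of $e\sim N(0,t)$. Given $e$, let $b(s,e)$ be the density of $z_j$ at $s$ times the probability, given also $z_j=s$, that the other coordinates lie in their intervals.

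Since $q\ge3$ we have $|c_{jl}|\le1-\delta$. The other coordinates thus have conditional variances bounded below, and conditional means linear in $(s,e)$ with bounded coefficients. So $b$ is bounded and uniformly Lipschitz in $e$.

For $s\in I_j$ and $e=0$, each conditional mean lies at least $\delta/4$ inside its interval. Hence $b(s,0)\ge c$. Under $Q$ the joint law of $(z_j,e)$ is proportional to $b(s,e)\,ds\,N(0,t)(de)$. The claims follow on substituting $b(s,e)=b(s,0)+O(|e|)$.

(b) The one- and two-dimensional marginals of $Q$ have bounded densities. These are log-concave, since marginalization preserves log-concavity (Prékopa, 1973), and so they are unimodal in each variable. With (a), this shows that each kernel of $A$ is bounded and has uniformly bounded variation in either variable when the other is fixed.

For a section $h$ of such a kernel, $\|(I-W_N)h\|_1\le K/N$ and $\|(I-W_N)h\|_\infty\le K$. Thus $\|(I-W_N)h\|_2\le KN^{-1/2}$. Young's inequality applied to the measure $dh$ gives $\|\partial W_Nh\|_2\le KN^{1/2}$. Integrating over the other variable proves (b).

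(c) Since $0\preceq I-G/q\preceq I$, it suffices to show $\langle g,Gg\rangle\ge c\|g\|^2$ on $\mathcal N^\perp$. Suppose this fails along a sequence with $t\to0$ and endpoints tending to $\pm1$. Pass to a subsequence on which $C$ and $a$ converge. Then $Q$ converges weakly and $\nu_0$ converges in norm.

By the variation bounds the kernels of $A$ are precompact in $L^2$, and weak convergence identifies their limits. So $G$ converges in operator norm. Its limit is positive semidefinite and equals the identity plus a compact operator. It is therefore bounded below on the orthogonal complement of its null space. We have a contradiction once that null space is shown to be the limit of $\mathcal N$.

In the limit, $Q$ has a positive density on $\{a^\top z=0\}\cap(-1,1)^q$. Every $a_j$ is nonzero, because the proper principal submatrices are nonsingular. Suppose $\sum_jf_j(z_j)=0$ almost everywhere on this set. Given $j$, choose two further indices $l,l'$. Apply, in the sense of distributions, the tangential derivatives

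$$a_j^{-1}\partial_{z_j}-a_l^{-1}\partial_{z_l}\qquad\text{and}\qquad a_j^{-1}\partial_{z_j}-a_{l'}^{-1}\partial_{z_{l'}}.$$

Their product annihilates every summand but the $j$th. By (a), $z_j$ ranges over all of $(-1,1)$, so $f_j''=0$ there. Each $f_j$ is thus affine, the slopes are proportional to $a$, and the intercepts sum to zero. ∎

Choose $\theta=\kappa^{-1/2}$. Put $\|f\|_N^2=\|\partial f\|^2+N^2\|f\|^2$ and $T_{r,s}=M_{r-1}\cdots M_s$, with $T_{s,s}=I$.

**Lemma 2.** *For $0\le s\le r\le R$,*

$$\|ST_{r,s}f\|_{L^2(Q)}\le KN_r^{-1}\|f\|_{N_s},\qquad|(ST_{r,s}f)(z)|\le K(N_r^{-1/2}+|e|)\|f\|_{N_s}.$$

*Proof.* By Lemma 1(a), every $\nu\in\mathcal N$ satisfies

$$\|\partial\nu\|\le K\|\nu\|,\qquad|S\nu|\le K|e|\,\|\nu\|,\qquad\|G\nu\|\le Kt\|\nu\|.$$

Write $T_{r,s}f=\nu+g$ with $\nu\in\mathcal N$ and $g\perp\mathcal N$. With $N=N_r$, set $X_r=N\|g\|$ and $Y_r=\|\partial g\|+\|\nu\|$. Initially $X_s+Y_s\le K\|f\|_{N_s}$.

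We have $M_r(\nu+g)=\nu+\tilde g$, where

$$\begin{aligned}\tilde g&=(I-G/q)g+(I-W_N)(g+Ag)/q-W_NG\nu/q\\&=(I-W_N/q)g-W_NAg/q-W_NG\nu/q.\end{aligned}$$

Use the first line for $\|\tilde g\|$ and the second for $\|\partial\tilde g\|$. Since $Nt\le1/N$, Lemma 1 and (B.1) give

$$N\|\tilde g\|\le(\kappa+KN^{-1/2})X_r+KY_r,\qquad\|\partial\tilde g\|\le\|\partial g\|+KN^{-1/2}(X_r+Y_r).$$

Now transfer the projection of $\tilde g$ on $\mathcal N$ to $\nu$. This does not increase $\|\tilde g\|$, and it adds at most $K\|\tilde g\|$ to $Y$. So, for a constant $K_0\ge1$,

$$X_{r+1}\le(\theta\kappa+KN_r^{-1/2})X_r+K_0Y_r,\qquad Y_{r+1}\le Y_r+KN_r^{-1/2}(X_r+Y_r).$$

Because $\theta\kappa<1$, the quantity $\max\{X_r,K_0Y_r/(1-\theta\kappa)\}$ grows by a factor of at most $1+KN_r^{-1/2}$ per step. The product of these factors is bounded, so $X_r+Y_r\le K\|f\|_{N_s}$.

The first claim follows because $\sqrt t\le1/N_r$. The second follows from $\|g_j\|_\infty^2\le\|g\|^2+2\|g\|\|\partial g\|$. ∎

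Call a centered random function $\zeta$ *$(N,v)$-bounded* if

$$E\,\ell(\zeta)^2\le v\sup_{\|f\|_N\le1}\ell(f)^2$$

for every functional $\ell(f)=\sum_j\int f_j\,d\ell_j$ given by finite signed measures. Put $V_r=\sup_{j,x}E\,E_Q(\rho_r^2\mid x_j=x)$.

**Lemma 3.** *(a) $\|E\beta^0-\nu_0\|_{N_0}\le Km^{-1/2}$, and $\beta^0-E\beta^0$ is $(N_0,K/m)$-bounded.*

*(b) $\zeta^r$ is $(N_r,KN_rV_r/L_r)$-bounded.*

*Proof.* By Cauchy–Schwarz we may treat one column at a time.

(a) On the scale $y=\Phi(z_j)$, the function $\psi\circ\hat F_j$ is $X(y)=\psi(B_m(y)/m)$, where $B_m$ is the counting process of $m$ uniform variables. Put $\Delta(i)=\psi((i+1)/m)-\psi(i/m)$. By Taylor expansion, the random measure $dX$ has mean density

$$mE\,\Delta(B_{m-1}(y))=\psi'(y)+O(1/m).$$

Its second moment measure has a diagonal part with density $mE\,\Delta(B_{m-1}(y))^2=O(1/m)$. At $y<y'$ it has density

$$m(m-1)E\{\Delta(B_{m-2}(y))\,\Delta(B_{m-2}(y')+1)\}=\psi'(y)\psi'(y')+O(1/m).$$

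Hence $EX-\psi=O(1/m)$ in $C^1$, and $\operatorname{Var}\int h\,dX\le(K/m)\int h^2$. Taking $h(y)=\ell[y,1]$ gives

$$\operatorname{Var}\ell(X)\le\frac Km\sup\left\{\ell(f)^2:f(0)=0,\ \int(f')^2\le1\right\}.$$

On $I_j$ the change of variable from $y$ to $x_j$ is bi-Lipschitz, by Lemma 1(a). Since $1\le N_0<\theta$ and $|\hat a-a|\le Km^{-1/2}$, both claims follow.

(b) Condition on $\rho_r$ and consider one smooth at rate $N=N_r$. For $d=1,2$, let $m_d(y)$ be the $d$th moment of $\rho_r$ at a point placed at $y$. Let

$$\mu_d(y)=E\xi(y)^d=\int_0^\infty N\exp(-Ns)\,m_d(y+s)\,ds,\qquad\sigma=\mu_2-\mu_1^2.$$

For $y\le y'$, the values $\xi(y)$ and $\xi(y')$ agree if $(y,y']$ contains no point. Otherwise $\xi(y)$ is determined by the points in that interval, which are independent of $\xi(y')$. Thus

$$\operatorname{Cov}(\xi(y),\xi(y'))=\exp\{-N(y'-y)\}\,\sigma(y')=\int_{y'}^\infty\exp\{-N(2s-y-y')\}\,w(s)\,ds,$$

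where $w=2N\sigma-\sigma'$. Since $\mu_d'=N(\mu_d-m_d)$,

$$w=N(\mu_2+m_2-2\mu_1m_1)\le2N(\mu_2+m_2).$$

Averaging over $\rho_r$ gives $Ew\le4NV_r$. So for a signed measure $\ell$ on $[-1,1]$,

$$E\operatorname{Var}(\ell(\xi)\mid\rho_r)\le4NV_r\int_{\mathbb R}\Big(\int_{y<s}\exp\{-N(s-y)\}\,d\ell(y)\Big)^2ds.$$

For $h\in L^2(\mathbb R)$, the function $f(y)=\int_y^\infty\exp\{-N(s-y)\}h(s)\,ds$ solves $Nf-f'=h$. Hence $\int(N^2f^2+f'^2)=\int h^2$. By duality, the last displayed integral is the supremum of $\ell(f)^2$ subject to $\int_{\mathbb R}(N^2f^2+f'^2)\le1$.

Symmetrizing $f$ and restricting it to $[0,1]$ do not increase this norm. Averaging $L_r$ conditionally independent smooths divides the variance by $L_r$. ∎

**Bias.** By (B.2),

$$E\beta^r=\nu_0+T_{r,0}(E\beta^0-\nu_0)-\frac1q\sum_{s<r}T_{r,s+1}W_{N_s}G\nu_0.$$

Also $\sum_s\|W_{N_s}G\nu_0\|_{N_{s+1}}\le Kt\sum_sN_s\le K/m$. Lemmas 2 and 3(a) therefore give

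$$\|E\rho_r-e\|_{L^2(Q)}\le\frac K{N_r\sqrt m},\qquad|E\rho_r(z)-e|\le\frac K{\sqrt m}(N_r^{-1/2}+|e|).\tag{B.3}$$

**Variance.** The terms of

$$\beta^r-E\beta^r=T_{r,0}(\beta^0-E\beta^0)+\sum_{s<r}T_{r,s+1}\zeta^s$$

are uncorrelated. Put $v_r=1/m+\sum_{s<r}N_sV_s/L_s$. Apply Lemma 3 to the functionals $f\mapsto(ST_{r,s}f)(z)$ and $f\mapsto\langle ST_{r,s}f,h\rangle_Q$, whose norms are bounded in Lemma 2. Together with (B.3) this gives

$$E\rho_r(z)^2\le Ke^2+Kv_r(N_r^{-1}+e^2),\qquad\operatorname{Var}\langle\rho_r,h\rangle_Q\le Kv_rN_r^{-2}\|h\|_{L^2(Q)}^2.$$

Since $N_rt\le1/m\le v_r$, the first inequality and Lemma 1(a) imply $N_rV_r\le Kv_r$. Hence $v_{r+1}\le(1+K/L_r)v_r$. The sum of the $1/L_r$ is bounded, so $v_R\le K/m$. We conclude that

$$E\rho_R(z)^2\le K(m^{-2}+e^2),\qquad\operatorname{Var}\langle\rho_R,h\rangle_Q\le Km^{-3}\|h\|_{L^2(Q)}^2.\tag{B.4}$$

**The cross product.** The two copies are independent. By (B.3) and Lemma 1(a),

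$$E\hat t=\|E\rho_R\|_{L^2(Q)}^2=E_Qe^2+O(\sqrt t\,m^{-3/2}+m^{-3})=t+O(m^{-5/2}).$$

Conditioning on one copy and using (B.4) gives

$$\operatorname{Var}\langle\rho^{(1)},\rho^{(2)}\rangle_Q\le Km^{-3}E\|\rho_R\|_{L^2(Q)}^2\le Km^{-5}.$$

The final average adds variance at most $Km^{-1}E_Q(m^{-2}+e^2)^2\le Km^{-5}$.

It remains to count observations. One smooth uses a number of observations with mean and variance $O(N_r)$, because the acceptance probability for $Q$ is bounded below. Also $\sum_rL_rN_r\le Km$. These constants depend only on $q$ and $\delta$. If $c$ is small, Chebyshev's inequality shows that $n$ observations suffice with probability tending to one. ∎

## Appendix C: Remaining Proofs

### C.1 Proposition 1

For an integer array $s$ put $\bar\phi(s)=E\phi(s+V)$, where $V$ has independent uniform $[0,1]$ entries. Fix $\varepsilon>0$ and color each set of $np$ positive integers as follows. Assign its $j$th block of $n$ elements, in increasing order, to column $j$. Record $\bar\phi$, rounded to a multiple of $\varepsilon$, for each of the $(n!)^p$ arrangements within columns.

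There are finitely many colors. By Ramsey's theorem there is, for every $M\ge n$, a set of size $pM$ whose subsets of size $np$ all have one color. Let $s_{j1}<\dots<s_{jM}$ be its $j$th block. With independent uniform variables $V_{jb}$, put

$$y_{ij}=s_{jb}+V_{jb}+\varepsilon\Phi(z_{ij}),\qquad b=\lceil M\Phi(z_{ij})\rceil.$$

For each realization of the $V_{jb}$ this transformation is strictly increasing, so it yields continuous margins.

Except with probability $pn^2/M$, no two entries in a column share a value of $b$. On that event $E(\phi\mid Z)$ is within $(np+1)\varepsilon$ of a fixed $[0,1]$-valued function of the ranks. Averaged over these random margins, the difference in the proposition is therefore at most

$$d_{TV}(P_C^n,P_{C'}^n)+2(np+1)\varepsilon+2pn^2/M.$$

Let $\varepsilon\to0$ and $M\to\infty$. ∎

### C.2 Corollary 1

For a set $H$ of $k+1$ variables, let $a_H$ be a unit vector supported on $H$ with $\tilde\Lambda^\top a_H=0$. All its entries in $H$ are nonzero. The submatrix $C_H$ lies in $\mathcal C(k+1,\delta^2)$. Its smallest eigenvalue is at most $n^{-2}$ and, by first-order perturbation, equals

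$$\sum_ja_{Hj}^2u_j+O(n^{-4}).\tag{C.1}$$

We show that the linear map $u\mapsto(\sum_ja_{Hj}^2u_j)_H$ is injective. Suppose a diagonal quadratic form $\Delta$ vanishes at every $a_H$. The vectors in $\ker\tilde\Lambda^\top$ supported on $k+2$ given variables form a plane. This plane contains at least three pairwise nonproportional vectors $a_H$, so $\Delta$ vanishes on it.

Fix a set $B$ of $k$ variables. The vectors $a_{B\cup\{j\}}$, $j\notin B$, span $\ker\tilde\Lambda^\top$, and any two of them lie in such a plane. Hence the bilinear form of $\Delta$ vanishes on the whole kernel. As $p\ge2k+1$, for each $j$ there are $H,H'$ with $H\cap H'=\{j\}$. Then $a_{Hj}a_{H'j}\Delta_{jj}=0$, so $\Delta=0$.

By compactness the smallest singular value of this map is bounded below. Theorem 2 estimates (C.1) to within $O_P(n^{-5/2})$. The pilots estimate the coefficients $a_{Hj}^2$ to within $O_P(n^{-1/2})$, which contributes an error $O_P(n^{-1/2}\max_j u_j)$. Solving by least squares gives the stated rate.

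For the lower bound, choose unit rows which satisfy the singular value condition strictly, and let $C_0$ be their Gram matrix. Compare $C_0$ with $C_t$ for $t=cn^{-5/2}$. For small $c$, Theorem 1 bounds the distance between the rank laws by $1/2$. An estimator with uniform error $o_P(n^{-5/2})$ would give a test contradicting Proposition 1. ∎

### C.3 Theorem 3 and Proposition 2

Along subsequences with $t_n$ bounded away from zero, Kendall's tau for a correlated pair of continuous variables gives a consistent test. So assume $t=t_n\to0$.

*Case (a).* Couple the models by $z_i=\sqrt{1-t}\,z_i^0+\sqrt t\,\epsilon_i$. A given pair in a given column changes order with probability $O(\sqrt t)$. A given entry crosses a cutpoint with probability $O(\sqrt t)$. Hence $d_{TV}\le Kn^2\sqrt t$.

Conversely, take two continuous variables with correlation one under $C_0$, reversing one of them if necessary. Let $X$ count their discordant pairs, so that $X=0$ under $C_0$. Under $C_t$ the two columns have the ranks of $v_i$ and $v_i+sw_i$, with independent standard normal $v_i,w_i$ and $s\asymp\sqrt t$. Thus $EX\asymp n^2\sqrt t$.

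Discordance of $i$ and $i'$ requires $|v_i-v_{i'}|\le s|w_i-w_{i'}|$. So two pairs sharing one index are both discordant with probability $O(t)$, and $\operatorname{Var}X\le EX+Kn^3t$. If $n^4t\to\infty$, Chebyshev's inequality gives $\Pr(X>0)\to1$.

*Case (b).* Theorem 1 gives the first assertion. For the second, take a minimal set of continuous variables on which $C_0$ is singular. It has $q\ge3$ elements. The corresponding submatrix of $C_t$ lies in a fixed class $\mathcal C(q,\delta)$ and has smallest eigenvalue $t$.

Apply Theorem 2 to the first $n'=\min\{n,\lfloor t^{-1/2}\rfloor\}$ observations. If $n^{5/2}t\to\infty$, then $n'^{5/2}t\to\infty$. Rejecting when $\hat t>t/2$ is therefore consistent. ∎

*Proposition 2.* After rescaling, the latent data have the form used in Appendix A, with $C=C_0$ and $\Psi=tI/(1-t)$. Use that construction with a small fixed $\varepsilon$; (A.1)–(A.3) do not require any relation between $\varepsilon$ and $t$.

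By (A.1), $\max_v|\Gamma_v|=O_P(\log n)$. Gaussian tail bounds then give

$$\max_v\{|\mu_v|+|(T\mu)_v|\}=O_P(\sqrt t\log n)=o_P(\tau).$$

So, with probability at least $1-K\varepsilon^2-o(1)$, the noise-free array $Z^*$ has the same strict column orders as $Z$. These orders hold on an open set of factor scores, so $D(Y)$ has positive measure under $C_0$. Let $\varepsilon\to0$. ∎

### C.4 Corollary 2

We follow the testing approach of Ghosal, Ghosh and van der Vaart (2000). Let $\mathcal L_t$ be the rank likelihood ratio of $C_t$ to $C_0$. Under $C_0$ we have $E\mathcal L_t\le1$, and Theorem 1 gives $E(1-\mathcal L_t)_+\le K(t/r_n)^{1/4}$. For fixed $\varepsilon>0$, Markov's inequality shows that

$$\int\mathcal L_t\,d\Pi\ge\tfrac12\Pi[0,\varepsilon r_n]\ge c(\varepsilon r_n)^\gamma\tag{C.2}$$

with probability at least $1-K\varepsilon^{1/4}$. The integral over $[0,r_n/M_n]$ has expectation $o(r_n^\gamma)$.

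Next consider $t\in[x,2x]$, where $x=2^sr_n$ is smaller than a suitable constant $x_0$. Take blocks of $\lceil Bx^{-2/5}\rceil$ observations, with $B$ large and then $x_0$ small. Theorem 2 applies to each block. The rule $\hat t>x/2$ has error probabilities at most $1/4$ under $C_0$ and under every such $C_t$.

For large $s$, a majority vote over the blocks gives a test $\phi_s$ with both errors at most $\exp(-c2^{2s/5})$. Thus

$$E\left\{(1-\phi_s)\int_{[x,2x]}\mathcal L_t\,d\Pi\right\}\le K(2^sr_n)^\gamma\exp(-c2^{2s/5}).$$

For $t\ge x_0$, Kendall's tau gives a test with exponentially small errors. Sum over the $s$ with $2^{s+1}\ge M_n$. Under $C_0$ the probability that any test rejects tends to zero, and the integral over $t>M_nr_n$ is $o_P(r_n^\gamma)$. Divide by (C.2) and let $\varepsilon\to0$. ∎
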